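# Bounding the antisum of cyclic orders using an explicit semidefinite certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite programming bounds for the crossing number of $K_{m,n}$ are in fact lower bounds for a combinatorial quantity $a(m,n)\le \mathrm{cr}(K_{m,n})$, the smallest antisum of $n$ cyclic orders on $m$ symbols. We give an explicit dual solution of the semidefinite program for every $m\ge3$, and an explicit family of cyclic orders with small antisum. Together they imply

$$0.9555<\frac{43}{45}\le\lim_{m,n\to\infty}\frac{a(m,n)}{Z(m,n)}\le\frac{1121}{1125}<0.9965,$$

where $Z(m,n)$ is the Zarankiewicz number. The lower bound improves the factor 0.8594 of de Klerk, Pasechnik, and Schrijver and the factor 0.8878 of Brosch and Polak. The upper bound shows that the equality $\mathrm{cr}(K_{m,n})=Z(m,n)$, proved in a recent preprint, fails for antisums even asymptotically. We also prove that $a(m,n)=Z(m,n)$ holds for all $m\geq 3$ if and only if $n\le6$. The proofs use no computer.

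## 1. Introduction

The starting point of this paper is the work of de Klerk, Maharry, Pasechnik, Richter, and Salazar [5] and of de Klerk, Pasechnik, and Schrijver [6]. Following Kleitman [4] and Woodall [10], they bound $\mathrm{cr}(K_{m,n})$ using only the cyclic orders in which the edges leave the vertices of one colour class. We improve their bound for the resulting problem on cyclic orders, and determine the best possible asymptotic factor to within 0.041. Apart from the standard facts recalled in the next paragraph, the proofs are self-contained.

Throughout, $m\ge3$. Put $z_m:=\lfloor\frac14(m-1)^2\rfloor$ and $Z(m,n):=z_mz_n$. Let $Z_m$ be the set of cyclic permutations of $\{1,\ldots,m\}$, viewed as cyclic orders. An *interchange* swaps two cyclically adjacent symbols. For $\sigma,\tau\in Z_m$, let $C_{\sigma,\tau}$ be the least number of interchanges that turn $\sigma$ into $\tau^{-1}$. This is also the least number of crossings in a drawing of $K_{m,2}$ with rotations $\sigma$ and $\tau$ at the two vertices of degree $m$. The matrix $C$ is symmetric, with $C_{\sigma,\sigma^{-1}}=0$ and $C_{\sigma,\sigma}=z_m$ (see [4], [5], [10]).

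The *antisum* of $\sigma_1,\ldots,\sigma_n\in Z_m$ is $\sum_{p<q}C_{\sigma_p,\sigma_q}$. Let $a(m,n)$ be its minimum over all choices of $\sigma_1,\ldots,\sigma_n$, repetitions allowed. So $a(m,n)\le\mathrm{cr}(K_{m,n})\le Z(m,n)$. The associated optimization problems are

$$(1)\qquad \begin{aligned}q_m&:=\min\{y^TCy\mid y\in\mathbb R_+^{Z_m},\ \textstyle\sum_\sigma y_\sigma=1\},\\ \alpha_m&:=\min\{\mathrm{tr}(CX)\mid X\text{ positive semidefinite},\ X\ge0,\ \mathrm{tr}(JX)=1\},\end{aligned}$$

where $J$ is the all-one matrix. Taking $X=yy^T$ gives $\alpha_m\le q_m$.

Each value $\alpha_k$ yields the asymptotic lower bound $8\alpha_k/(k(k-1))$ on $a(m,n)/Z(m,n)$. In [6], $\alpha_9$ was computed, giving 0.8594. Brosch and Polak [2] reached $k=13$ with a relaxation, giving 0.8878, and they raised the possibility that these factors tend to 1.

The paper has three new results. First,

$$(2)\qquad \alpha_m\ge\tfrac{43}{360}m^2-\tfrac14m\quad\text{for every }m\ge3,$$

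which gives the factor $43/45$ (Sections 2 and 3). Second, the factors do not tend to 1, even if $\alpha_k$ is replaced by $q_k$ (Section 3). Third, $a(m,n)=Z(m,n)$ for all $m$ if and only if $n\le 6$ (Section 4).

We obtain no new bound on the crossing number itself, since a preprint of OpenAI [8] proves $\mathrm{cr}(K_{m,n})=Z(m,n)$. That theorem concerns $n$ stars in one common drawing, whereas in the antisum each pair of stars is drawn separately. Our second result shows that the two problems have different asymptotic answers.

## 2. An explicit dual solution

For $\sigma\in Z_m$ define the $m\times m$ matrix $x_\sigma$, with zero diagonal, by

$$(3)\qquad x_\sigma(i,\sigma^t(i)):=1-\frac{2t}m\qquad(t=1,\ldots,m-1).$$

Then $x_\sigma$ is skew-symmetric and $x_{\sigma^{-1}}=-x_\sigma$. The off-diagonal entries of each row are the same $m-1$ numbers, and these are symmetric about 0. Moreover, for distinct $i,j,k$,

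$$(4)\qquad x_\sigma(i,j)+x_\sigma(j,k)+x_\sigma(k,i)=\pm1,$$

since the three values of $t$ add up to $m$ or to $2m$.

Call a matrix a *tension* if it has the form $(\pi_i-\pi_j)_{i,j}$ for some $\pi\in\mathbb R^m$. A skew-symmetric matrix with zero row sums is orthogonal to every tension. We write $e_i$ for the $i$th unit vector and $s_+:=\max\{s,0\}$.

Given an odd function $F:[-1,1]\to\mathbb R$, put

$$(5)\qquad K(x,y):=(x+y)\big(F(x)+F(y)\big)-2\big(|F(x)+F(y)|-2\big)_+ .$$

**Theorem 1.** *For each odd function $F$ and all $\sigma,\tau\in Z_m$,*

$$8C_{\sigma,\tau}\ge\sum_{i\ne j}K\big(x_\sigma(i,j),x_\tau(i,j)\big),$$

*where the sum is over ordered pairs.*

**Proof.** We first show:

(6) there is a skew-symmetric matrix $N$ with entries in $\{0,\pm1\}$ such that $x_\sigma+x_\tau-2N$ is a tension and $\sum_{i<j}|N(i,j)|\le C_{\sigma,\tau}$.

Suppose $\rho(i)=k$, and let $\rho'$ arise from $\rho$ by interchanging $i$ and $k$. Going from $x_\rho$ to $x_{\rho'}$, for each $j\ne i,k$ the entry $(i,j)$ increases by $2/m$ and the entry $(k,j)$ decreases by $2/m$. The entry $(i,k)$ changes by $4/m-2$. So $x_{\rho'}-x_\rho+2(e_ie_k^T-e_ke_i^T)$ is the tension given by $\pi=\frac2m(e_i-e_k)$.

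Sum this along a shortest sequence of interchanges from $\sigma$ to $\tau^{-1}$. We get a skew-symmetric integer matrix $N$ such that $x_\sigma+x_\tau-2N$ is a tension and $\sum_{i<j}|N(i,j)|\le C_{\sigma,\tau}$. Choose such a matrix with $\sum_{i<j}|N(i,j)|$ smallest.

Suppose $N(i,k)\ge2$. Tensions sum to 0 around triangles, so (4) gives, for each $j\ne i,k$,

$$N(i,j)+N(j,k)\ge N(i,k)-1\ge1.$$

Hence at least one of $N(i,j)$ and $N(j,k)$ is positive. Subtract from $N$ the tension given by $\pi=e_i-e_k$. This lowers both $N(i,j)$ and $N(j,k)$ by 1, so $|N(i,j)|+|N(j,k)|$ does not increase. It lowers $|N(i,k)|$ by 2, contradicting the choice of $N$. This proves (6).

Now let $f(i,j):=F(x_\sigma(i,j))+F(x_\tau(i,j))$. As $F$ is odd, $f$ is skew-symmetric with zero row sums. Therefore

$$(7)\qquad \sum_{i\ne j}f(i,j)\big(x_\sigma(i,j)+x_\tau(i,j)\big)=2\sum_{i\ne j}f(i,j)N(i,j)\le4\sum_{i\ne j}|N(i,j)|+2\sum_{i\ne j}\big(|f(i,j)|-2\big)_+ ,$$

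where the inequality uses $|N(i,j)|\le1$. Since $\sum_{i\ne j}|N(i,j)|\le2C_{\sigma,\tau}$, the theorem follows. ∎

We now choose $F$. Let $c$ and $d$ be the odd functions on $[-1,1]$ given for $x\ge0$ by

$$(8)\qquad c(x):=\min\{6x,1\},\qquad d(x):=\tfrac{10}9\big(x-\tfrac7{10}\big)_+ .$$

So $|c|\le1$ and $|d|\le\frac13$. Define

$$(9)\qquad F:=c+d,\qquad g:=x-\tfrac12c-\tfrac32d,\qquad h:=x+\tfrac12c-\tfrac12d,\qquad w:=xF-|d|-\tfrac12g^2 .$$

The function $w$ is even and continuous, and

$$(10)\qquad x-w(x)=\begin{cases}x-4x^2&\text{if }0\le x\le\frac16,\\[2pt] \frac12(x-\frac12)^2&\text{if }\frac16\le x\le\frac7{10},\\[2pt] \frac13(1-x)-\frac89(1-x)^2&\text{if }\frac7{10}\le x\le1.\end{cases}$$

The three pieces have integrals $\frac1{72}-\frac1{162}$, $\frac1{162}+\frac1{750}$, and $\frac7{1000}$, with sum $\frac1{45}$. Hence

$$(11)\qquad \int_0^1w(x)\,dx=\frac12-\frac1{45}=\frac{43}{90}.$$

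**Theorem 2.** $\displaystyle\alpha_m\ge\frac m4\sum_{t=1}^{m-1}w\Big(1-\frac{2t}m\Big)$ *for each $m\ge3$.*

**Proof.** We claim that for all $x,y\in[-1,1]$,

$$(12)\qquad 2\big(|F(x)+F(y)|-2\big)_+\le|d(x)|+|d(y)|+d(x)c(y)+d(y)c(x).$$

The right-hand side is nonnegative, as $|c|\le1$. Both sides are invariant under $(x,y)\mapsto(-x,-y)$. So we may assume $F(x)+F(y)>2$. Since $|F|\le\frac43$, this forces $x,y>0$. The right-hand side minus the left-hand side then equals

$$(2-d(x))(1-c(y))+(2-d(y))(1-c(x))\ge0,$$

proving (12).

Next, $h-g=F$ and $h+g=2(x-d)$. Hence $h(x)h(y)-g(x)g(y)=(x-d(x))F(y)+(y-d(y))F(x)$, that is,

$$(13)\qquad xF(y)+yF(x)-d(x)c(y)-d(y)c(x)=h(x)h(y)+2d(x)d(y)-g(x)g(y).$$

Combining (5), (12), (13), and $g(x)g(y)\le\frac12g(x)^2+\frac12g(y)^2$ gives

$$(14)\qquad K(x,y)\ge w(x)+w(y)+h(x)h(y)+2d(x)d(y).$$

Define the $Z_m\times Z_m$ matrix $P$ by

$$(15)\qquad P_{\sigma,\tau}:=\frac18\sum_{i\ne j}\Big(h(x_\sigma(i,j))\,h(x_\tau(i,j))+2\,d(x_\sigma(i,j))\,d(x_\tau(i,j))\Big).$$

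It is a Gram matrix, hence positive semidefinite. Let $\omega$ be the right-hand side in the theorem. By (3), $\sum_{i\ne j}w(x_\sigma(i,j))=4\omega$ for every $\sigma$. So Theorem 1 and (14) give $C\ge\omega J+P$ entrywise. Each feasible $X$ in (1) therefore satisfies $\mathrm{tr}(CX)\ge\omega+\mathrm{tr}(PX)\ge\omega$. ∎

By (11), and since the sum in Theorem 2 is a Riemann sum, this implies:

**Corollary 2a.** $\liminf_{m\to\infty}8\alpha_m/m^2\ge\frac{43}{45}$. ∎

## 3. Antisums

We next compare the values of (1) for different $m$. The upper bounds in the following theorem come from the usual averaging over subsets, as in [6]. The lower bounds come from replacing each symbol by a block of symbols.

**Theorem 3.** *The limits $\lambda:=\lim_{m\to\infty}8\alpha_m/m^2$ and $\mu:=\lim_{m\to\infty}8q_m/m^2$ exist, and for each $m\ge3$,*

$$(16)\qquad \tfrac18\lambda m^2-\tfrac14m\le\alpha_m\le\tfrac18\lambda m(m-1),\qquad \tfrac18\mu m^2-\tfrac14m\le q_m\le\tfrac18\mu m(m-1).$$

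**Proof.** Let $X$ attain $\alpha_m$. If $R$ is a nonnegative $Z_l\times Z_m$ matrix with all column sums 1, then $RXR^T$ is feasible for $\alpha_l$. We use this in two ways.

First, let $3\le k\le m$. For a $k$-subset $S$ of $\{1,\ldots,m\}$, let $R$ be the matrix of the restriction map $\sigma\mapsto\sigma|S$. This gives $\alpha_k\le\sum_{\sigma,\tau}X_{\sigma,\tau}C_{\sigma|S,\tau|S}$. An interchange of $i$ and $j$ restricts to an interchange if $i,j\in S$, and otherwise leaves the restriction unchanged. So $\sum_SC_{\sigma|S,\tau|S}\le\binom{m-2}{k-2}C_{\sigma,\tau}$, and hence

$$\binom mk\alpha_k\le\binom{m-2}{k-2}\alpha_m.$$

Thus $\alpha_m/(m(m-1))$ is nondecreasing in $m$. It is bounded, since $\alpha_m\le z_m$. This gives the existence of $\lambda$ and the upper bound on $\alpha_m$.

Second, let $k\geq 1$ and split $\{1,\ldots,km\}$ into $m$ blocks of size $k$. For $\sigma\in Z_m$, form a random $\tilde\sigma\in Z_{km}$ by listing the blocks in the cyclic order $\sigma$, each block in an independent uniformly random linear order. Let column $\sigma$ of $R$ be the distribution of $\tilde\sigma$.

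For independent $\tilde\sigma$ and $\tilde\tau$, we can turn $\tilde\sigma$ into $\tilde\tau^{-1}$ as follows. Make $C_{\sigma,\tau}$ swaps of adjacent blocks, each costing $k^2$ interchanges. Then sort each block, at expected cost $\frac12\binom k2$ per block. Hence

$$(17)\qquad \alpha_{km}\le k^2\alpha_m+\tfrac14mk(k-1).$$

Dividing by $k^2$ and letting $k\to\infty$ gives the lower bound on $\alpha_m$.

If $X=yy^T$, then $RXR^T=(Ry)(Ry)^T$. So both arguments apply to $q_m$ as well. ∎

With Corollary 2a we get $\mu\ge\lambda\ge\frac{43}{45}$, and hence (2):

**Corollary 3a.** $q_m\ge\alpha_m\ge\frac{43}{360}m^2-\frac14m$ *for each $m\ge3$.* ∎

For antisums this means:

**Corollary 3b.** *For all $m\ge3$ and $n\ge1$,*

$$a(m,n)\ge\big(\tfrac{43}{720}m^2-\tfrac18m\big)n^2-\tfrac12nz_m .$$

*Moreover,*

$$\lim_{n\to\infty}\frac{a(m,n)}{Z(m,n)}\ge\frac{43}{45}-\frac{4m+43}{45(m-1)^2}\qquad\text{and}\qquad\lim_{m,n\to\infty}\frac{a(m,n)}{Z(m,n)}=\mu\ge\frac{43}{45}.$$

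**Proof.** We have

$$(18)\qquad \tfrac12n^2q_m-\tfrac12nz_m\le a(m,n)\le\tbinom n2q_m .$$

Indeed, if $\sigma$ occurs $ny_\sigma$ times among $\sigma_1,\ldots,\sigma_n$, then the antisum equals $\frac12n^2y^TCy-\frac12nz_m$. Conversely, if $\sigma_1,\ldots,\sigma_n$ are drawn independently from a distribution $y$ attaining $q_m$, then the expected antisum is $\binom n2q_m$.

By (18), the two limits equal $2q_m/z_m$ and $\mu$ respectively. Now apply Corollary 3a and $z_m\le\frac14(m-1)^2$. ∎

For each $m\ge17$, the bound on the first limit is larger than the bound $0.8878\,m/(m-1)$ of [2].

We turn to an upper bound on $\mu$. Suppose that $\{1,\ldots,m\}$ is split into two sets, of sizes $k$ and $l$, that are intervals in both $\sigma$ and $\tau$. Let $t$ be the number of pairs that lie within one of these intervals and are ordered differently there by $\sigma$ and $\tau$. Then

$$(19)\qquad C_{\sigma,\tau^{-1}}\le t\qquad\text{and}\qquad C_{\sigma,\tau}\le\tbinom k2+\tbinom l2-t.$$

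Both inequalities follow by sorting the two intervals separately. For the second, note that reversing each of the two intervals turns $\tau$ into $\tau^{-1}$.

**Theorem 4.** $q_{10}\le\frac{448}{45}<10=\frac12z_{10}$.

**Proof.** Let $\iota:=(1,2,\ldots,10)$ and

$$\tau_1:=(3,4,2,1,5,6,7,8,9,10).$$

For $j=1,\ldots,4$, let $\tau_{j+1}$ arise from $\tau_j$ by adding 2 to each symbol modulo 10. So

$$\tau_2=(1,2,5,6,4,3,7,8,9,10),\qquad\tau_3=(1,2,3,4,7,8,6,5,9,10).$$

Five interchanges turn $\tau_j$ into $\iota$, so $C_{\tau_j,\iota^{-1}}\le5$.

Apply (19) to $\tau_1,\tau_2$ with the intervals $\{1,\ldots,6\}$ and $\{7,\ldots,10\}$. Here $t=10$, so $C_{\tau_1,\tau_2}\le15+6-10=11$. Apply it to $\tau_1,\tau_3$ with the intervals $\{10,1,2,3,4\}$ and $\{5,\ldots,9\}$. Again $t=10$, so $C_{\tau_1,\tau_3}\le10$. Five of the ten pairs $\{\tau_j,\tau_k\}$ are shifts of $\{\tau_1,\tau_2\}$, and the other five are shifts of $\{\tau_1,\tau_3\}$.

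Let $y$ give weight $\frac5{15}$ to $\iota^{-1}$ and weight $\frac2{15}$ to each $\tau_j$. The diagonal entries of $C$ are $z_{10}=20$, so

$$(20)\qquad 225\,y^TCy\le25\cdot20+2\cdot5\cdot10\cdot5+4\,(5\cdot20+10\cdot11+10\cdot10)=2240.$$

Hence $q_{10}\le\frac{2240}{225}=\frac{448}{45}$. ∎

**Corollary 4a.** $\frac{43}{45}\le\lambda\le\mu\le\frac{1121}{1125}$. *In particular, $\dfrac{8\alpha_k}{k(k-1)}\le\dfrac{8q_k}{k(k-1)}<0.9965$ for every $k\ge3$.*

**Proof.** By (16) with $m=10$, we have $\mu\le\frac8{100}\big(\frac{448}{45}+\frac52\big)=\frac{1121}{1125}$. The remaining inequalities follow from Corollary 2a and (16). ∎

In the same way, each computed value of $\alpha_m$ gives an upper bound on $\lambda$. The value $\alpha_8=5.8599\ldots$ reported in [6] gives $\lambda\le0.9825$, and the value $\alpha_{10}=9.7411\ldots$ reported in [2] gives $\lambda\le0.9793$. These two figures, unlike Corollary 4a, depend on those numerical computations.

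## 4. At most six cyclic orders

Kleitman [4] proved that $\mathrm{cr}(K_{m,n})=Z(m,n)$ if $n\le6$. We show that this already holds for antisums. The main case is $n=5$.

Let $E$ be the edge set of the complete graph on $\{1,\ldots,5\}$. Let $\Lambda\subseteq\mathbb Z^E$ be the lattice of all vectors $(s_p+s_q)_{pq\in E}$ with $s\in\mathbb Z^5$. It is generated by the incidence vectors of the five stars. Write $\equiv$ for congruence modulo $\Lambda$.

The *weight* of a vector is its $\ell_1$-norm, and $\|v\|$ denotes the least weight of a vector congruent to $v$. The all-one vector $\mathbf 1$ satisfies $2\cdot\mathbf 1\equiv0$. We need two facts.

(21) $\|\mathbf 1\|=4$. Up to sign, a vector of weight 4 congruent to $\mathbf 1$ is $+1$ on one edge and $-1$ on the triangle disjoint from that edge.

Indeed, $1+s_p+s_q$ is odd whenever $s_p$ and $s_q$ have equal parity, which happens on at least 4 edges. Weight 4 requires parity classes of sizes 2 and 3, with zero entries between them. Then $s$ is constant on each class, and the two values are 0 and $-1$.

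(22) Up to sign, a nonzero vector in $\Lambda$ of weight at most 4 is the incidence vector of a star.

Indeed, if $s$ has entries of both parities, then the odd entries of the vector form a cut. This cut must be a star, and all other entries must vanish. So $s$ is zero outside the centre of the star, and $\pm1$ at the centre. If all $s_p$ have the same parity, then at most two entries of the vector are nonzero. The remaining edges form a connected spanning graph containing a triangle, so $s=0$.

**Theorem 5.** $a(m,5)=Z(m,5)$ *for each $m\ge3$.*

**Proof.** Let $\sigma_1,\ldots,\sigma_5\in Z_m$. For $pq\in E$, take $N_{pq}$ as in (6) for $\sigma_p,\sigma_q$, and put $v(i,j):=(N_{pq}(i,j))_{pq\in E}$.

By (4), for distinct $i,j,k$ the vector $v(i,j)+v(j,k)+v(k,i)$ has entries $\frac12(\varepsilon_p+\varepsilon_q)$ for some $\varepsilon\in\{\pm1\}^5$. So it is congruent to $\mathbf 1$. Put $b_1:=0$, and $b_i:=v(i,1)+\mathbf 1$ for $i>1$. Then $v(i,j)\equiv\mathbf 1+b_i-b_j$ whenever $i\ne j$. Define, for all $i,j$,

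$$(23)\qquad \gamma_{i,j}:=\|\mathbf 1+b_i-b_j\|.$$

The antisum of $\sigma_1,\ldots,\sigma_5$ is at least $\sum_{i<j}\gamma_{i,j}$. The matrix $\gamma$ is symmetric, and (21) gives

$$(24)\qquad \gamma_{i,i}=4,\qquad\gamma_{i,j}+\gamma_{j,k}+\gamma_{k,i}\ge4\quad\text{for all }i,j,k.$$

Call $i$ even or odd according to the parity of the coordinate sum of $b_i$. The vector $\mathbf 1$ and all vectors in $\Lambda$ have even coordinate sum. So $\gamma_{i,j}$ is odd exactly when $i$ and $j$ have different parities.

Let $M:=\gamma-2J$. It suffices to prove

$$(25)\qquad y^TMy\ge0\quad\text{for all }y\in\mathbb R^m_+.$$

Indeed, taking $y$ all-one gives $\sum_{i<j}\gamma_{i,j}\ge m^2-2m$, which equals $Z(m,5)$ if $m$ is even. If $m$ is odd, one of the two parity classes has even size. Then the sum is even, so it is at least $(m-1)^2=Z(m,5)$.

Suppose that (25) fails. Let $S$ be an inclusionwise minimal support of a violating vector. Let $y$ minimize $y^TMy$ among the nonnegative vectors of sum 1 supported in $S$. Then

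$$(26)\qquad y_i>0\quad\text{and}\quad(My)_i=y^TMy<0\qquad\text{for each }i\in S.$$

Consider distinct $i,k\in S$. If $\gamma_{i,k}=0$, then rows $i$ and $k$ of $M$ add up to a nonnegative vector by (24), contradicting (26). If $\gamma_{i,k}\ge4$, then $(e_i-e_k)^TM(e_i-e_k)\le0$. By (26), moving the weight of $k$ to $i$ then does not increase $y^TMy$, contradicting the minimality of $S$. So $\gamma_{i,k}\in\{1,2,3\}$.

Let $U$ and $V$ be the parity classes in $S$, named so that $y(U)\ge y(V)$, where $y(T):=\sum_{i\in T}y_i$. Distinct elements of one class have $\gamma=2$. Let $H$ be the bipartite graph joining $i\in U$ and $j\in V$ if $\gamma_{i,j}=1$. All other pairs in $U\times V$ have $\gamma=3$.

For each edge $ij$ of $H$, with $i\in U$ and $j\in V$, choose a vector $u_{i,j}\equiv\mathbf 1+b_i-b_j$ of weight 1. We regard it as an element of $E$ with a sign. Then:

(27) if $u$ and $u'$ belong to two edges of $H$ with a common end, they are distinct as elements of $E$, and they are disjoint if and only if their signs agree.

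To see this, note that the two other ends have $\gamma=2$, so $\|\mathbf 1-u+u'\|=2$. Hence $r+u-u'\equiv\mathbf 1$ for some $r$ of weight 2. By (21) there is no cancellation in this sum, and $u$ and $-u'$ are two of the four signed edges described in (21). This gives (27).

Since $E$ contains no three disjoint edges, (27) implies that each vertex of $H$ has degree at most 4. Furthermore:

(28) distinct $j,j'\in V$ have at most two common neighbours in $H$.

For let $i\neq i'$ be common neighbours. Then $r:=u_{i,j}-u_{i,j'}-u_{i',j}+u_{i',j'}$ lies in $\Lambda$. Suppose $r=0$. By (27), $u_{i,j}$ can only cancel against $u_{i',j'}$, so $u_{i',j}=-u_{i,j'}$. But then (27) cannot hold both for $u_{i,j},u_{i,j'}$ and for $u_{i,j},u_{i',j}$.

So $r\ne0$, and by (22) its four terms have the same sign. Hence $u_{i,j}$ and $u_{i',j}$ have opposite signs. As three signs cannot be pairwise opposite, (28) follows.

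Let $\Gamma(i)$ be the set of neighbours of $i$ in $H$. Now (26) reads

$$(29)\qquad y(\Gamma(i))>y_i+\tfrac12y(V)\quad(i\in U),\qquad y(\Gamma(j))>y_j+\tfrac12y(U)\quad(j\in V).$$

In particular, each $j\in V$ has a neighbour and satisfies $y_j<\frac12y(U)$. If $j\in V$ has degree $\delta$, then (28) and (29) give

$$\delta y_j+2\big(y(V)-y_j\big)\ge\sum_{i\in\Gamma(j)}y(\Gamma(i))>y(\Gamma(j))+\tfrac12\delta\,y(V)>y_j+\tfrac12y(U)+\tfrac12\delta\,y(V).$$

For $\delta=3$ this says $y(V)>y(U)$, and for $\delta=4$ it says $y_j>\frac12y(U)$. Both are false, so all degrees in $V$ are at most 2. As $U$ is nonempty, (29) now gives

$$2y(V)\ge\sum_{i\in U}y(\Gamma(i))>y(U)+\tfrac12|U|\,y(V).$$

Since $y(U)\ge y(V)$, this forces $|U|=1$. But then (29) gives $y(V)>y(U)$, a contradiction. ∎

**Corollary 5a.** *Let $n\geq1$. Then $a(m,n)=Z(m,n)$ for all $m\ge3$ if and only if $n\le6$.*

**Proof.** The cases $n\le2$ are trivial. For $n=3$, passing from $\sigma_1$ via $\sigma_2^{-1}$ and $\sigma_3$ to $\sigma_1^{-1}$ shows that the antisum is at least $C_{\sigma_1,\sigma_1}=z_m$. The case $n=5$ is Theorem 5. Deleting each cyclic order in turn gives $a(m,n)\ge\frac n{n-2}a(m,n-1)$, which settles $n=4$ and $n=6$.

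For $n\ge7$, take $m=5$. Let $\tau_1,\ldots,\tau_5$ be the five cyclic orders arising from $\iota=(1,\ldots,5)$ by one interchange. By (19), with intervals of sizes 3 and 2,

$$C_{\tau_j,\iota^{-1}}\le1,\qquad C_{\tau_j,\iota}\le3,\qquad C_{\tau_j,\tau_k}\le2\quad(j\ne k).$$

Adding two or three copies of $\iota^{-1}$ to $\tau_1,\ldots,\tau_5$ gives $a(5,7)\le34<36=Z(5,7)$ and $a(5,8)\le47<48=Z(5,8)$. Adding a further pair $\iota,\iota^{-1}$ to such a list of length $n$ increases the antisum by at most $4n=Z(5,n+2)-Z(5,n)$. So $a(5,n)<Z(5,n)$ for every $n\ge7$. ∎

## 5. Concluding remarks

We indicate how the above relates to earlier work. In [5], [6], and [2], the program (1) or a relaxation of it is reduced by symmetry and solved numerically for one $m$ at a time. Here a single inequality in two real variables, namely (14), provides a dual solution for all $m$. The matrix (15) depends only on the relative positions of pairs of symbols. Brosch and Polak [2] had observed numerically that one block of this kind accounts for most of the strength of $\alpha_m$.

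For the crossing number itself, Balogh et al. [1] obtained the factor 0.96936 with flag algebras, and [8] obtains the factor 1. Both use drawings of more than two stars at a time, so neither bounds $a(m,n)$. In [1] a factor 0.935 is attributed to Brosch and Pikhurko, as a refinement of the semidefinite programming argument. We know that result only from this description. If it applies to antisums, it is the best previous factor, and $43/45$ improves on it.

Several ingredients have known predecessors:

- The reduction to entries $0,\pm1$ in (6) is an analogue of Jerrum's theorem [3] that a shortest sequence of cyclically adjacent transpositions swaps no pair twice.
- The proof of Theorem 5 uses the weight shifting of Motzkin and Straus [7], and a parity argument in the spirit of Kleitman [4].
- The five-symbol example in Corollary 5a is, as far as we recall, known from [4] and [10], and we claim no novelty for it. It is too weak to give $\mu<1$ through (16), which is why Theorem 4 uses ten symbols.

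The exact values of $\lambda$ and $\mu$ remain open, as does the question whether $\lambda<\mu$. For complete graphs, Salazar [9] has extended the Harary–Hill bound to arbitrary rotation systems, counting each non-realizable quadruple three times. Archdeacon's conjecture that it suffices to count each once concerns a different quantity, and Theorem 4 does not decide it.

## References

[1] J. Balogh, N. Layman, B. Lidický, F. Pfender, G. Salazar, S. Spiro, J. Volec, Crossing numbers of complete bipartite graphs, preprint, 2026, arXiv:2610.25204.

[2] D. Brosch, S. Polak, New lower bounds on crossing numbers of $K_{m,n}$ from semidefinite programming, *Mathematical Programming* (2024), arXiv:2206.02755.

[3] M.R. Jerrum, The complexity of finding minimum-length generator sequences, *Theoretical Computer Science* 36 (1985) 265–289.

[4] D.J. Kleitman, The crossing number of $K_{5,n}$, *Journal of Combinatorial Theory* 9 (1970) 315–323.

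[5] E. de Klerk, J. Maharry, D.V. Pasechnik, R.B. Richter, G. Salazar, Improved bounds for the crossing numbers of $K_{m,n}$ and $K_n$, *SIAM Journal on Discrete Mathematics* 20 (2006) 189–202.

[6] E. de Klerk, D.V. Pasechnik, A. Schrijver, Reduction of symmetric semidefinite programs using the regular $*$-representation, *Mathematical Programming* 109 (2007) 613–624.

[7] T.S. Motzkin, E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canadian Journal of Mathematics* 17 (1965) 533–540.

[8] OpenAI, The crossing number of complete bipartite graphs, preprint, 2026, github.com/openai/math.

[9] G. Salazar, The proof of the Harary–Hill conjecture: a detailed exposition and an extension to rotation systems, preprint, 2026, arXiv:2611.03515.

[10] D.R. Woodall, Cyclic-order graphs and Zarankiewicz's crossing-number conjecture, *Journal of Graph Theory* 17 (1993) 657–671.
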